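# The Delay Margin of Asynchronous Distributed Voltage Control in Homogeneous Radial Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Liu, Su and Qin proposed an asynchronous distributed voltage controller for linearized radial networks with a common resistance-to-reactance ratio and smooth convex costs. For $n$ uniformly activated buses and delays of at most $\chi$ updates, they stated convergence for relaxation steps up to order $\sqrt n/\chi$. This paper determines how much delay the controller tolerates in the same network model. We prove almost sure convergence and square-summable voltage errors under an explicit condition that also covers unequal or periodic clocks and link-dependent delays. If the primal step is small enough, it admits relaxation steps of order $\min\{1,n/\chi\}$. For uniform activation and vanishing relaxation step, the condition is sharp on every sufficiently large single feeder, in the worst case over costs, limits and ratios $r/x\le1$. Sharpness holds up to a factor depending only on the degrees, the spread of the reactances and the slack in the delay-free step condition. The margin involves the smallest eigenvalue of the network matrix, and the earlier statement, which ignores this eigenvalue, fails already for $n=2$. Under i.i.d. activation, reading all multipliers at one fixed age removes this dependence.

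## 1. Introduction

Distributed energy resources (DERs) make feeder voltages vary quickly, and they also supply the active and reactive power needed to correct these variations. Their controllers sample at different rates and exchange data that arrive late. An operator who deploys a distributed controller therefore needs to know how much delay a given tuning can withstand.

Wang et al. (2019) made the partial primal-dual method of Liu et al. (2017) asynchronous. Their controller, ASDVC, needs only local gradients, projections and two-hop information, and it allows costs that are not strongly convex. Related analyses fall into three groups.

The first group assumes a shared memory. ARock (Peng et al., 2016), on which Wang et al. rely, allows relaxation steps below $1/(1+2\chi/\sqrt n)$. Hannah and Yin (2018) extend it to unbounded delays, and Feyzmahdavian and Johansson (2023) raise the tolerated delay from order $\sqrt n$ to $o(n)$ for pseudo-contractions. These proofs use one outdated vector whichever block is activated. As Latafat and Patrinos (2018) explain, this property is lost when each agent combines its own current variables with delayed messages.

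The second group allows such messages under other restrictions. Latafat and Patrinos treat the Condat–Vũ iteration with bounded delays, strongly convex local terms and all agents updating at every step. Their randomized variant needs strong convexity in both the primal and the dual variables. Asynchronous dual ascent requires strongly convex costs (Bianchi et al., 2021). So does the voltage control theorem of Magnússon et al. (2020), which handles hard voltage limits and general line ratios.

The third group tolerates arbitrary delays, but requires agreement on the dual variable (Hale et al., 2017; Hendrickson and Hale, 2021) or reaches an approximate optimum (Wu et al., 2023).

This paper analyzes ASDVC directly in the message-passing model. We keep the linearized homogeneous network and the costs of Wang et al.

- Theorem 4 proves convergence of the unchanged controller, with an $O(1/T)$ bound on the time-averaged mean-square voltage error. Clocks may be random or periodic with unequal rates. Delays may depend on the link and on the past, under a random bound with finite variance. With uniform activation and a small primal step, the admissible product of relaxation step and delay rises from order $\sqrt n$ to order $n$.
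- Theorem 5 and Corollary 6 give a matching worst-case converse. It applies to uniform activation, small relaxation steps and large single feeders with bounded degrees and comparable reactances. Theorem 5 also shows that the convergence theorem of Wang et al. is false as stated, so no theorem for the unchanged controller can contain their whole range.
- Theorem 7 gives a repair under i.i.d. activation: all multipliers are read at the same fixed age. For uniform activation and $n,\chi\ge7$, its range contains theirs, and it allows a product of order $n$ on every network.

Section 2 fixes notation and the network model, and Section 3 states the control problem. Section 4 describes the controller and the asynchrony. Section 5 proves convergence and the converse. Section 6 treats equalized delays and measurement feedback. Section 7 works out two examples, and Section 8 concludes.

## 2. Preliminaries and System Modeling

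### 2.1 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|w\|_\Gamma^2=w^\top\Gamma w$, and $\mathrm{col}(\cdot)$ for stacking. Absolute values of matrices and the symbol $\le$ are understood entrywise, while $\succeq$ is the semidefinite order. The projection onto a closed convex set $\Omega$ is $\mathcal P_\Omega$.

If $g$ is convex and $\nabla g$ is $\vartheta$-Lipschitz, then
$$\langle\nabla g(z)-\nabla g(z'),z-z'\rangle\ge\vartheta^{-1}\|\nabla g(z)-\nabla g(z')\|^2$$
(Bauschke and Combettes, 2011, Corollary 18.16). Young's inequality then gives, for every $u$,
$$\langle\nabla g(z)-\nabla g(z'),\,z-z'+u\rangle\ge-\tfrac{\vartheta}{4}\|u\|^2. \tag{1}$$

### 2.2 System Modeling

The network is a tree on the buses $0,1,\dots,n$, where bus $0$ is the substation. It is homogeneous: each line has reactance $x_{jk}>0$ and resistance $Kx_{jk}$. Bus $j\ge1$ injects $z_j=(p_j,q_j)^\top$. Put $a=(K,1)^\top$.

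Let $B$ be the Laplacian with weights $1/x_{jk}$, with the row and column of bus $0$ deleted. It is positive definite, with extreme eigenvalues $\sigma_{\min}$ and $\sigma_{\max}$, and $B^{-1}\ge0$. In the linearized DistFlow model (Baran and Wu, 1989), the halved squared voltage magnitudes $V(z)$ satisfy
$$B\,(V(z)-V^o)=\mathrm{col}(a^\top z_j)+\varpi, \tag{2}$$
where $V^o$ is the target profile and the constant $\varpi$ accounts for loads and the substation voltage.

Let $H=B^2$. A tree has no triangles, so
$$H=H_0-H_1+H_2,$$
where $H_0$, $H_1$, $H_2$ are nonnegative and are supported on pairs at distance $0$, $1$, $2$ in the network without bus $0$. Let $\Sigma$ be a diagonal matrix of signs that differ on adjacent buses. Then $\Sigma B\Sigma=|B|$ and $\Sigma H\Sigma=|H|$. Hence $|B|$ has norm $\sigma_{\max}$ and $|H|$ has norm $\sigma_{\max}^2$.

We call the network a *single feeder* if only one line leaves bus $0$. In that case all entries of $B^{-1}$ are positive, so $B\phi=\sigma_{\min}\phi$ for a unit vector $\phi$ with positive entries.

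## 3. Problem Formulation

The control problem is
$$\min_{z_j\in\Omega_j}\ \tfrac12\|V(z)-V^o\|^2+\sum_{j=1}^n g_j(z_j), \tag{3}$$
where $\Omega_j$ is the nonempty intersection of a box of power limits with a disc of apparent power.

**Assumption 1.** Each $g_j:\mathbb R^2\to\mathbb R$ is convex and has a $\vartheta$-Lipschitz gradient.

Minimizers exist by compactness. By strict convexity in $V$, they share one voltage profile $V^*$. Put $\lambda^*=-B^{-1}(V^*-V^o)$. For any $\alpha>0$, a point $z^*$ is optimal if and only if, for all $j$,
$$z_j^*=\mathcal P_{\Omega_j}\big(z_j^*-\alpha(\nabla g_j(z_j^*)-a\lambda_j^*)\big),\qquad (H\lambda^*)_j+a^\top z_j^*+\varpi_j=0. \tag{4}$$
We call such a pair $(z^*,\lambda^*)$ a KKT point.

## 4. Asynchronous Voltage Control

Updates are numbered by ticks $t=0,1,\dots$, with at most one active bus per tick. The indicator that bus $j$ is active is $I_j(t)$. Fix a primal step $\alpha>0$, a dual step $\gamma>0$ and a relaxation step $\eta>0$. For every bus, active or not, define
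$$
\begin{aligned}
u_j(t)&=\mathcal P_{\Omega_j}\big(z_j(t)-\alpha[\nabla g_j(z_j(t))-a\lambda_j(t)]\big)-z_j(t),\\
v_j(t)&=-\gamma\Big(\sum_kH_{jk}\lambda_k(t-\tau_{jk}(t))+a^\top(z_j(t)+2u_j(t))+\varpi_j\Big).
\end{aligned}\tag{5}
$$
Here $\tau_{jk}(t)$ is the age of the copy of $\lambda_k$ held by bus $j$, and $\tau_{jj}=0$. At negative times, states equal their initial values.

> **Algorithm 1** (ASDVC; Wang et al., 2019).
> **Input:** deterministic $z_j(0)\in\Omega_j$ and $\lambda_j(0)\in\mathbb R$.
> When bus $j$ is active:
> 1. *Reading.* Fetch the available multipliers of the buses within two hops.
> 2. *Computing.* Evaluate (5), and set $z_j\leftarrow z_j+\eta u_j$ and $\lambda_j\leftarrow\lambda_j+\eta v_j$.
> 3. *Writing.* Publish $\lambda_j$.

Let $\mathcal F_t$ be generated by everything before tick $t$, together with the delays at tick $t$ and their bound $\chi_t$ introduced below.

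**Assumption 2.** The activation at tick $t$ is independent of $\mathcal F_t$, and bus $j$ is active with probability $\pi_j(t)$. There are rates $\nu_j>0$ and an integer $J\ge0$ such that
$$\Big|\sum_{t=t_1}^{t_2-1}\pi_j(t)-\nu_j(t_2-t_1)\Big|\le\nu_jJ\qquad(0\le t_1\le t_2).$$

**Assumption 3.** We have $0\le\tau_{jk}(t)\le\chi_t$. Each $\chi_t$ is independent of everything before tick $t$ and is distributed as an integer random variable $\chi$ with $\mathbb E\chi^2<\infty$.

Any i.i.d. activation has $J=0$, and *uniform activation* means $\pi_j(t)=1/n$. Periodic clocks with arbitrary periods are also covered. For them $\pi_j(t)\in\{0,1\}$, the rates are proportional to the frequencies, and $J=\lceil n+1/\nu_{\min}\rceil$ suffices. A constant $\chi$ gives bounded delays, which may otherwise be chosen by an adversary who sees the past.

Put
$$\Gamma=\begin{bmatrix}\alpha^{-1}I&a\\a^\top&\gamma^{-1}\end{bmatrix}.$$
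For uniform activation and constant $\chi$, Theorem 4 of Wang et al. asserts almost sure convergence to a KKT point if
$$0<\beta\le\min\{\sigma_{\max}^{-2},\vartheta^{-1}\},\quad \kappa>\frac1{2\beta},\quad\Gamma\succeq\kappa I,\quad \eta\Big(1+\frac{2\chi}{\sqrt n}\Big)<2-\frac1{2\kappa\beta}. \tag{6}$$

**Remark 1 (Own variables).** Wang et al. also attach a delay to the variables of the active bus, but their proof uses that these variables do not change during that delay. This is the convention $\tau_{jj}=0$. It makes the outdated vector depend on which bus is active, so the ARock theorem does not apply.

## 5. Optimality and Convergence

We first derive two inequalities for a single update and a bound on the effect of delay. We then show that bounded error sums imply convergence, bound these sums, and prove the converse.

### 5.1 Algorithm Reformulation

With $\ell=\chi+2J$, define
$$d=\Big(\mathbb E\big(\nu_{\max}\ell+\sqrt{\nu_{\max}\ell}\,\big)^2\Big)^{1/2},\qquad\rho=\frac{\nu_{\max}}{\nu_{\min}},$$
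$$\theta=\|a\|\sqrt{\alpha\gamma},\qquad\sigma=\sqrt\gamma\,\sigma_{\min},\qquad\mu=\eta\,d\,\gamma\sigma_{\max}^2 .$$
For uniform activation and constant $\chi$, we have $\rho=1$ and $d=\chi/n+\sqrt{\chi/n}$.

The *slack* $c$ is the smallest eigenvalue of
$$\Big(1-\frac\eta2\Big)\begin{bmatrix}1&\theta\\\theta&1\end{bmatrix}-\frac14\begin{bmatrix}\alpha\vartheta&0\\0&\gamma\sigma_{\max}^2\end{bmatrix}. \tag{7}$$
Condition (6) implies $c>0$. We assume $c>0$ in Sections 5.1–5.3. Then $\eta<2$, the matrix $\Gamma$ is positive definite, and $\gamma\sigma_{\max}^2/4\le1-c$. Writing $R_j^2=\|u_j\|^2/\alpha+v_j^2/\gamma$, we also have
$$(1-\tfrac\eta2)\|(u_j,v_j)\|_\Gamma^2\ge cR_j^2+\tfrac14\big(\vartheta\|u_j\|^2+\sigma_{\max}^2v_j^2\big). \tag{8}$$

Fix a KKT point and put
$$\zeta=z-z^*,\qquad e=\lambda-\lambda^*,\qquad y_j(t)=\sum_kH_{jk}\,e_k(t-\tau_{jk}(t)).$$
By (4) and (5),
$$v_j=-\gamma\,(y_j+a^\top\zeta_j+2a^\top u_j). \tag{9}$$

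We use two functions:
$$E_j=\|(\zeta_j,e_j)\|_\Gamma^2,\qquad \Psi=\tfrac12e^\top He+\sum_j\big(e_ja^\top\zeta_j+g_j(z_j)-\lambda_j^*a^\top z_j\big).$$
The first is the distance used by Condat (2013) and Vũ (2013). The second is of Lagrangian type, in the spirit of Hong and Luo (2017). It will show that the multipliers move slowly when $\theta$ is small.

**Lemma 1.** When bus $j$ is active, the increments of these functions satisfy:

1) $\Delta E_j\le-2\eta\big[cR_j^2+\tfrac14\sigma_{\max}^2v_j^2+(e_j+v_j)y_j\big]$.

2) If $\eta\le1$, then $\Delta\Psi\le\eta\big[-cR_j^2-v_j(y_j-(He)_j)+2e_ja^\top u_j\big]$, and $\Psi$ is bounded below along all runs.

*Proof.* We omit the index $j$ on local variables.

1) Add the variational inequalities for the projections in (4) and (5), and apply (1). This gives
$$\langle u/\alpha-ae,\ \zeta+u\rangle\le\tfrac\vartheta4\|u\|^2 .$$
By (9), $a^\top u+v/\gamma=-y-a^\top(\zeta+u)$. Therefore
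$$\langle\Gamma(u,v),(\zeta+u,e+v)\rangle\le\tfrac\vartheta4\|u\|^2-(e+v)y .$$
Insert this and (8) into the identity
$$\Delta E_j=2\eta\langle\Gamma(u,v),(\zeta+u,e+v)\rangle-\eta(2-\eta)\|(u,v)\|_\Gamma^2 .$$

2) For $\eta\le1$, each $z_j$ stays in the compact set $\Omega_j$. Since $H$ is positive definite, $\Psi$ is bounded below. Testing the projection against $z_j$ gives
$$\langle\nabla g_j(z)-a\lambda_j^*,u\rangle\le e\,a^\top u-\|u\|^2/\alpha .$$
Put $S=\vartheta\|u\|^2+\sigma_{\max}^2v^2$. The descent lemma for $g_j$, the bound $H_{jj}\le\sigma_{\max}^2$ and (9) yield
$$\Delta\Psi/\eta\le-(1-\tfrac\eta2)\|(u,v)\|_\Gamma^2-\tfrac\eta2R_j^2+\tfrac\eta2S-v(y-(He)_j)+2e\,a^\top u .$$
The diagonal of (7) is positive, so $R_j^2\ge S/(4-2\eta)$. By (8), the first three terms are thus at most
$$-cR_j^2-\Big(\frac1{4-2\eta}-\frac\eta2\Big)S .$$
The bracket is nonnegative because $\eta(2-\eta)\le1$. ∎

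The quantity $e^\top He$ is positive only after summing over all buses at one instant. We therefore assign each activation to nearby reference instants. Set
$$b_j(t)=\sum_{l=0}^{t-1}\frac{\pi_j(l)}{\nu_j}-t,\qquad\Theta_j(t)=t+b_j(t)-\sup_lb_j(l).$$
Assumption 2 gives $\Theta_j(t)\in[t-J,t]$. For integers $s$, let $\omega_j(t,s)$ be the length of $[\Theta_j(t),\Theta_j(t+1)]\cap[s,s+1]$. Then:

- $\omega_j(t,s)=0$ unless $t-J\le s\le t$;
- $\sum_s\omega_j(t,s)=\pi_j(t)/\nu_j$;
- $\sum_{t\ge0}\omega_j(t,s)\le1$, with equality for $s\ge0$.

For a horizon $T$, the *truncated run* uses the probabilities $\pi_j^T(t)=\nu_j\sum_{s<T}\omega_j(t,s)\le\pi_j(t)$, with zero delays from tick $T$ on. It agrees with the original run before tick $T$ and stops by tick $T+J$. On this run define
$$\langle f,f'\rangle_T=\sum_j\sum_{t\ge0}\sum_{s<T}\omega_j(t,s)\,\mathbb E\langle f_j(t,s),f'_j(t,s)\rangle .$$
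The induced norm is $\|f\|_T$, and $\|f_j\|_T$ denotes the part belonging to bus $j$. Unmarked variables are evaluated at $t$. If $f_j(t)$ is $\mathcal F_t$-measurable, then
$$\nu_j\|f_j\|_T^2=\mathbb E\sum_tI_j(t)\|f_j(t)\|^2 .$$
All expectations below are finite, because finitely many Lipschitz updates keep the state bounded.

**Lemma 2.** Let $f_k(t)$ be $\mathcal F_t$-measurable, square integrable, and zero for $t<0$. Put
$$N_k^f(t)=\sum_{l=t-\chi_t-J}^{t-1}I_k(l)\|f_k(l)\| .$$
Then, for all $j$ and $k$,
$$\sum_t\frac{\pi_j^T(t)}{\nu_j}\,\mathbb E\,N_k^f(t)^2\le d^2\|f_k\|_T^2 .$$

*Proof.* The summands of $N_k^f(t)$ are independent of $\chi_t$. We may therefore fix the value of $\chi$ and average over it at the end.

Write $I_k=\pi_k^T+(I_k-\pi_k^T)$. The probabilities $\pi_k^T$ in a window of $\chi+J$ ticks sum to at most $\nu_k\ell$. Use Cauchy–Schwarz for the first part and orthogonality of martingale differences for the second:
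$$\mathbb E\,N_k^f(t)^2\le\big(\sqrt{\nu_k\ell}+1\big)^2\sum_{l=t-\chi-J}^{t-1}\pi_k^T(l)\,\mathbb E\|f_k(l)\|^2 .$$
For fixed $l$, the weights $\pi_j^T(t)/\nu_j$ of the windows containing $l$ sum to at most $\ell$. The total is therefore at most $(\sqrt{\nu_k\ell}+1)^2\nu_k\ell\,\|f_k\|_T^2$. ∎

Between any two instants of $[t-\chi_t-J,t]$, the variable $\lambda_k$ moves by at most $\eta N_k^v(t)$, and $z_k$ moves by at most $\eta N_k^u(t)$. This is how Lemma 2 will be used.

Finally, put $R^2=\|u\|_T^2/\alpha+\|v\|_T^2/\gamma$. Divide Lemma 1(1) by $2\eta\nu_j$, sum over all activations and take expectations:
$$cR^2+\tfrac14\sigma_{\max}^2\|v\|_T^2+\langle e+v,y\rangle_T\le C. \tag{10}$$
Here and below, $C$ denotes constants independent of $T$.

### 5.2 Optimality of the Equilibrium Point

**Definition 1.** The controller *converges* if $(z(t),\lambda(t))$ tends almost surely to a possibly random KKT point, and
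$$\sum_{t\ge0}\mathbb E\big(\|\lambda(t)-\lambda^*\|^2+\|V(z(t))-V^*\|^2\big)<\infty. \tag{11}$$

In particular, the mean-square voltage error averaged over $T$ ticks is then $O(1/T)$.

**Theorem 3.** Under Assumptions 1–3 and $c>0$, the controller converges if $R$, $\|e\|_T$ and $\|y\|_T$ are bounded in $T$.

*Proof.* By (9), $\|a^\top\zeta_j\|_T$ is bounded as well. Lemma 2 lets us replace the instant $t$ by $s$:
$$\sum_{s=0}^{T-1}\mathbb E\,e_j(s)^2\le\big(\|e_j\|_T+\eta d\|v_j\|_T\big)^2,$$
$$\sum_{s=0}^{T-1}\mathbb E\,(a^\top\zeta_j(s))^2\le\big(\|a^\top\zeta_j\|_T+\eta d\|a\|\|u_j\|_T\big)^2 .$$
Since $V(z)-V^*=B^{-1}\mathrm{col}(a^\top\zeta_j)$, this proves (11).

With probability one, the original run now has three properties. First, $e(t)\to0$. Second, $\sum_tI_j(\|u_j\|^2+v_j^2+e_j^2+y_j^2)<\infty$ for each $j$. Third, each bus is active infinitely often, by the second Borel–Cantelli lemma. Fix such a sample path. We apply Opial's classical argument.

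By Lemma 1(1), the increments of $E_j$ are bounded above by the summable sequence $2\eta I_j|e_j+v_j||y_j|$, which does not depend on $z^*$. Hence $z(t)$ is bounded, and $\|z(t)-z^*\|$ has a limit for every optimal $z^*$.

Let $z(t_i)\to\bar z$ along a subsequence. The state of bus $j$ is unchanged between $t_i$ and its next activation, and $u_j,v_j,y_j$ tend to zero along these activations. Passing to the limit in (5) shows that $\bar z$ satisfies (4). Taking $z^*=\bar z$ gives $z(t)\to\bar z$. ∎

### 5.3 Convergence Analysis

**Theorem 4.** Let Assumptions 1–3 hold, with $c>0$ and $\mu\le c/(4\rho)$. ASDVC converges in the sense of Definition 1 if either

$$\text{(a)}\quad\mu\le\frac{c\,\sigma}{4},\qquad\text{or}\qquad\text{(b)}\quad\eta\le1\ \text{ and }\ \mu\le\frac{c^2\sigma^2}{14\rho\,\theta}.$$

*Proof.* Split $e=e^\circ+e'$ and $y=y^\circ+y'$, where $e_j^\circ=e_j(s)$ and $y_j^\circ=(He(s))_j$. Also put $y''=y-He(t)$. Lemma 2, Minkowski's inequality and $\|\,|H|\,\|=\sigma_{\max}^2$ give
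$$\|e'\|_T\le\eta d\|v\|_T,\qquad\|y'\|_T,\ \|y''\|_T\le\eta d\sigma_{\max}^2\|v\|_T .$$
Set $D=\mu R/\sigma$. Since $\|v\|_T\le\sqrt\gamma R$, we obtain
$$\|e'\|_T\le D/\sigma_{\max},\qquad\|y'\|_T,\ \|y''\|_T\le\mu R/\sqrt\gamma=\sigma_{\min}D. \tag{12}$$

Let $A^2=\sum_{s=0}^{T-1}\mathbb E\,e(s)^\top He(s)$. Each instant $0\le s<T$ has total weight one at every bus, and negative instants contribute bounded terms. Hence
$$\langle e^\circ,y^\circ\rangle_T\ge A^2-C,\qquad\|y^\circ\|_T\le\sigma_{\max}A+C,\qquad\|e^\circ\|_T\le A/\sigma_{\min}+C. \tag{13}$$

Expand $\langle e^\circ+e'+v,\ y^\circ+y'\rangle_T$ in (10). By (12) and (13), the cross terms are bounded in absolute value as follows:

- $\langle v,y^\circ\rangle_T$ by $\sigma_{\max}A\|v\|_T+CR$;
- $\langle e^\circ,y'\rangle_T$ and $\langle e',y^\circ\rangle_T$ each by $AD+CR$;
- $\langle e',y'\rangle_T$ by $D^2$;
- $\langle v,y'\rangle_T$ by $\mu R^2$.

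Since $\mu\le c/4$, it follows that
$$Q:=\big(A-\tfrac12\sigma_{\max}\|v\|_T\big)^2+\tfrac{3c}4R^2\le2AD+D^2+C(1+R).$$
Moreover, $\frac12\sigma_{\max}\|v\|_T\le\sqrt{1-c}\,R$. Cauchy–Schwarz therefore gives
$$A^2\le\Big(1+\frac{4(1-c)}{3c}\Big)Q\le\frac{4}{3c}\,Q .$$
With $Z=\max\{A,R\}$, we conclude that
$$\tfrac{3c}4Z^2\le2ZD+D^2+C(1+Z). \tag{14}$$

It suffices to prove
$$D\le\tfrac c4Z+C. \tag{15}$$
Indeed, the right side of (14) is then at most $\frac{9c}{16}Z^2+C(1+Z)$, so $Z$ is bounded. By (12) and (13), Theorem 3 applies.

In case (a), (15) follows from the definition of $D$.

In case (b), sum Lemma 1(2) over all activations and take expectations:
$$c\,\nu_{\min}R^2\le\nu_{\max}\big(\|v\|_T\|y''\|_T+2\|a\|\|u\|_T\|e\|_T\big)+C .$$
Here $\|a\|\|u\|_T\le\theta R/\sqrt\gamma$ and $\|e\|_T\le(A+D)/\sigma_{\min}+C$. Thus
$$\Big(\frac c\rho-\mu\Big)R^2\le\frac{2\theta}{\sigma}R\,(A+D)+C(1+R).$$
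Since $\mu\le c/(4\rho)$, this gives $R\le\frac{8\rho\theta}{3c\sigma}(A+D)+C$. Multiply by $\mu/\sigma$ and use (b) to get $D\le\frac c5(A+D)+C$. As $c\le1$, (15) follows. ∎

**Remark 2 (Step sizes).** Take uniform activation, constant $\chi$ and $\gamma=1/(2\sigma_{\max}^2)$. Choose $\alpha$ so that $\alpha\vartheta\le1/2$ and $\theta\le\sigma^2/14$. Then $c\ge1/4$ for $\eta\le1$, and case (b) gives convergence on every network for
$$\eta\le\min\Big\{1,\ \frac1{8(\chi/n+\sqrt{\chi/n})}\Big\}.$$
If each bus completes a bounded number of updates during one delay, then $\chi$ is proportional to $n$. In that regime this bound is independent of $n$, whereas (6) decays like $n^{-1/2}$. The comparison concerns admissible steps; a small $\alpha$ may slow the transient.

Case (a) absorbs the delay error into a strongly convex term, as Latafat and Patrinos (2018) do. Case (b) goes further by using $\Psi$.

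### 5.4 Delay Margin

The three bounds on $\mu$ in Theorem 4 have the orders $1$, $\sigma$ and $\sigma^2/\theta$. To show that all three are needed, put
$$M=\max\{\sigma,\ \sigma^2/\sqrt{\alpha\gamma}\}.$$
Two classical mechanisms cause divergence. One is parametric resonance: delay adds inertia to a weakly damped mode, and switching it on and off pumps that mode like a swing. The other is the overshoot of a Jacobi iteration, familiar from Chazan and Miranker (1969).

**Theorem 5.** Consider a single feeder with $n\ge2$, uniform activation and a constant delay bound $\chi$.

1) For each $\Lambda\ge1$ there is $\epsilon\in(0,1)$ with the following property. Suppose
$$\sigma_{\max}^2\le\Lambda\min_jH_{jj},\qquad\sigma_{\min}\le\epsilon\sigma_{\max},\qquad M\le\epsilon^2 .$$
Take $K=\min\{1,\sigma_{\min}/\sqrt\alpha\}$, $g_j=0$, $\Omega_j=[-1,1]\times\{0\}$ and $\varpi=0$, so that $0$ is the only KKT point. Then, for all sufficiently small $\eta$ and all $\chi$ with
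$$\eta\gamma\sigma_{\max}^2\chi/n\ge M/\epsilon,$$
there is a rule that selects delays from the past and independent coin flips such that, from every nonzero initial state, ASDVC tends to $0$ with probability zero.

2) Let $h=\phi^\top H_2\phi-\sigma_{\min}^2/2$. If Assumption 1 holds, $c>0$ and $\eta\gamma h\chi/n>1$, then there are deterministic delays and an initial state for which $\mathbb E\lambda(t)$ is unbounded.

*Proof.* 1) Put $\theta_K=K\sqrt{\alpha\gamma}$, so that $\theta_K=\sigma^2/M\le\sigma\le M$. The reactive powers remain zero. Use the state $w=(\xi,\lambda)$, where $\xi=\sqrt{\gamma/\alpha}\,p$. Let $\delta=M/(\epsilon\gamma\sigma_{\max}^2)$.

A *mode* consists of a matrix $0\le G\le\gamma H_1$ and a duration $\tau\in(0,\delta]$. It is run for $\lfloor n\tau/\eta\rfloor\le\chi$ ticks, starting at some tick $t_0$. At each tick, bus $j$ is given the old value $\lambda_k(t_0)$ of a neighbor $k$ with probability $G_{jk}/(\gamma(H_1)_{jk})$. All other values are current.

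While the limits on $p$ are inactive, the conditional mean of one update is an Euler step of size $\eta/n$ for
$$\dot w=\mathbf Aw+\mathbf G\,(w(0)-w),\qquad
\mathbf A=\begin{bmatrix}0&\theta_KI\\-\theta_KI&-\gamma H-2\theta_K^2I\end{bmatrix},\quad
\mathbf G=\begin{bmatrix}0&0\\0&G\end{bmatrix}, \tag{16}$$
where $w(0)$ is the state at the start of the mode. A *schedule* is a finite sequence of modes.

We have $\delta\gamma\sigma_{\max}^2\le\epsilon$ and $\delta\theta_K=\sigma_{\min}^2/(\epsilon\sigma_{\max}^2)\le\epsilon$. Hence $\delta(\|\mathbf A\|+\|\mathbf G\|)\le5\epsilon$. For small $\epsilon$, a solution of (16) therefore keeps at least half its initial norm throughout a mode.

*Step 1: some solution can be made unbounded.* Let $m=\gamma\sigma_{\max}^2/(2\Lambda)$, and take $\epsilon^2\le1/(2\Lambda)$. From $H\phi=\sigma_{\min}^2\phi$ we get
$$\gamma(H_1\phi)_j\ge\gamma(H_{jj}-\sigma_{\min}^2)\phi_j\ge m\phi_j .$$
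Scaling down the rows of $\gamma H_1$ thus gives an admissible $G_*$ with $G_*\phi=m\phi$.

Use modes of duration $\delta$ with $G=\iota G_*$, where $\iota\in\{0,1\}$. They preserve the plane $w=(\bar\xi\phi,\bar\lambda\phi)$. In the rescaled time $r=\theta_K\tau$, each mode has length $r_0=\delta\theta_K\le\epsilon$, and
$$\bar\xi'=\bar\lambda,\qquad\bar\lambda'=-\bar\xi+F,\qquad F=-b\bar\lambda+\iota\frac{m_0}{r_0}\big(\bar\lambda(0)-\bar\lambda\big).$$
Here
$$m_0=m\delta=\frac{M}{2\Lambda\epsilon}\le\epsilon,\qquad b=\frac{\sigma^2+2\theta_K^2}{\theta_K}\le3M=6\Lambda\epsilon m_0 .$$

Normalize the radius $(\bar\xi^2+\bar\lambda^2)^{1/2}$ to one at the start of a mode. In what follows, $O(\cdot)$ has absolute constants. Since $|\bar\lambda(0)-\bar\lambda|\le r_0\sup|\bar\lambda'|$, we obtain first $\bar\lambda'=O(1)$ and then $F=O(\epsilon)$. Consequently
$$\bar\lambda(0)-\bar\lambda(r)=r\,\big(\bar\xi(0)+O(\epsilon)\big).$$
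The logarithm of the radius has derivative $\bar\lambda F/(\bar\xi^2+\bar\lambda^2)$. Over the mode it therefore changes by
$$m_0r_0\Big(\tfrac12\,\iota\,\bar\xi(0)\bar\lambda(0)+O(\Lambda\epsilon)\Big),$$
while the polar angle advances by $r_0(1+O(\epsilon))$.

Choose $\iota=1$ exactly when $\bar\xi(0)\bar\lambda(0)>0$. The gain over one revolution is a Riemann sum, equal to
$$m_0\Big(\tfrac12\int_0^{2\pi}\max\{\sin\psi\cos\psi,0\}\,d\psi+O(\Lambda\epsilon)\Big)=m_0\big(\tfrac12+O(\Lambda\epsilon)\big).$$
For small $\epsilon$ this is at least $m_0/4$, so the radius tends to infinity.

*Step 2: every nonzero state can be amplified.* We use the invariant-subspace argument from the theory of the joint spectral radius (see Jungers, 2009). Let $\mathcal U$ be the set of states whose images under all schedules of (16) form a bounded set. It is a linear subspace, it is invariant under every mode, and it is proper by Step 1.

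The transition matrix of a mode is
$$I+\tau\mathbf A+\tfrac12\tau^2(\mathbf A-\mathbf G)\mathbf A+O(\tau^3).$$
Thus $\mathcal U$ is invariant under $\mathbf A$ and under each $\mathbf G\mathbf A$. Since $\mathbf A$ is invertible, $\mathbf A\mathcal U=\mathcal U$, so $\mathcal U$ is invariant under each $\mathbf G$.

Suppose $\mathcal U\ne\{0\}$. Applying $\mathbf A$ if necessary, we find in $\mathcal U$ a vector with some $\lambda_k\ne0$. Matrices $G$ with one nonzero entry then put the $\lambda$-coordinate vectors of the neighbors of $k$ in $\mathcal U$. By connectivity, all $\lambda$-coordinate vectors lie in $\mathcal U$. Applying $\mathbf A$ supplies the $\xi$-coordinate vectors, which contradicts properness.

Hence $\mathcal U=\{0\}$. By compactness, there is a finite list of schedules such that each unit vector is mapped by one of them to a vector of norm greater than $4$. Let $N$ bound their numbers of modes.

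*Step 3: the random iteration.* One tick changes $w$ by at most $\eta L_0\max\{\|w(t)\|,\|w(t_0)\|\}$, where $L_0$ does not depend on $\eta$. This holds even when the limits are active, since projections are nonexpansive and $0$ is an equilibrium. During a listed schedule, the norm thus grows by at most the factor $e^{L_0nN\delta}$. Choose $r_*>0$ so small that the limits on $p$ stay inactive whenever such a schedule starts from $\|w\|\le r_*$.

The delay rule is as follows. If $\|w\|>r_*$, use zero delays for one tick. Otherwise run a *trial*: apply the first listed schedule that amplifies $w/\|w\|$, and abort if the norm falls below $2^{-N-1}$ times its starting value. Then repeat.

For small $\eta$, the state never becomes zero, and each trial multiplies its norm by a factor in $[2^{-N-2},e^{L_0nN\delta}]$.

Now normalize the starting norm of a trial to one. A schedule lasts $O(1/\eta)$ ticks, and the deviations of the updates from their conditional means are martingale differences of size $O(\eta)$. By Doob's inequality, their largest partial sum has second moment $O(\eta)$. Gronwall's inequality then shows that the run approaches the solution of (16) in probability, uniformly over the schedule and the starting vector. This is the usual ODE approximation (Kushner and Yin, 2003).

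That solution has norm at least $2^{-N}$ throughout and ends with norm above $4$. So, with conditional probability tending uniformly to one as $\eta\to0$, a trial is completed and at least doubles the norm.

For small $\eta$, the increments of $\log\|w\|$ over trials are therefore bounded, and their conditional means exceed a positive constant. If $w(t)\to0$, then eventually only trials occur. On that event, the strong law for martingales gives $\log\|w\|\to+\infty$ almost surely. Hence the event has probability zero.

2) Refresh all copies at the multiples of $\chi$, and hold them in between. Put $b_j=\eta\gamma H_{jj}/n$. Since $c>0$, we have $\eta\gamma\sigma_{\max}^2<2\eta(2-\eta)\le2$, so $0<b_j<1$.

Because $\eta<2$ and the sets $\Omega_j$ are compact, $z$ and $u$ are bounded independently of $\lambda(0)$. Taking expectations in (5) gives
$$\mathbb E\lambda((i+1)\chi)=(I-YH)\,\mathbb E\lambda(i\chi)+f_i,\qquad Y=\mathrm{diag}\Big(\frac{1-(1-b_j)^\chi}{H_{jj}}\Big),$$
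where $f_i$ is bounded independently of $i$ and $\lambda(0)$. From $(1-b_j)^\chi\le1/(1+b_j\chi)$ we get $1/Y_{jj}\le H_{jj}+n/(\eta\gamma\chi)$.

Let $\psi=\Sigma\phi$. Using $\phi^\top H\phi=\sigma_{\min}^2$,
$$\psi^\top H\psi=2\phi^\top H_0\phi+2h>2\phi^\top H_0\phi+\frac{2n}{\eta\gamma\chi}\ge2\psi^\top Y^{-1}\psi .$$
Thus $I-YH$ has an eigenvalue below $-1$. If the inner product of $\lambda(0)$ with a corresponding left eigenvector is large enough, it grows geometrically despite the bounded terms $f_i$. ∎

Fix the reactances and $\alpha,\gamma,\vartheta$. The *delay margin* $\chi^*(\eta)$ is the supremum of the constants $\chi$ for which ASDVC with uniform activation converges in the sense of Definition 1. Convergence is required for all $K\in(0,1]$, all costs satisfying Assumption 1, and all limits, loads, initial states and admissible delays.

Let $c_0$ be the slack at $\eta=0$ and $K=1$. Let $L=\Delta\,x_{\max}/x_{\min}$, where $\Delta$ is the largest number of lines at a bus.

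**Corollary 6.** There is a constant $C_L$, depending only on $L$, such that every single feeder with $n\ge C_L$ and $c_0>0$ satisfies
$$\frac{c_0^2}{20}\min\{1,M\}\le\liminf_{\eta\to0}\frac{\eta\gamma\sigma_{\max}^2\chi^*(\eta)}n\le\limsup_{\eta\to0}\frac{\eta\gamma\sigma_{\max}^2\chi^*(\eta)}n\le C_L\min\{1,M\}.$$

*Proof.* For $K\le1$ we have $\theta\le\sqrt{2\alpha\gamma}$, and the slack is at least its value at $K=1$, which tends to $c_0$. If $\eta\chi$ stays bounded, then $\eta d-\eta\chi/n\to0$. Since $14\sqrt2<20$, Theorem 4 gives the lower bound.

For the upper bound, Gershgorin's theorem gives $\sigma_{\max}\le2L/x_{\max}$, and $H_{jj}\ge x_{\max}^{-2}$. We may thus take $\Lambda=4L^2$. The Rayleigh quotient of the all-ones vector gives $\sigma_{\min}\le\sigma_{\max}/n$. If $n\ge1/\epsilon$ and $M\le\epsilon^2$, Theorem 5(1) bounds the upper limit by $M/\epsilon$.

Suppose instead that $M>\epsilon^2$. For adjacent buses, the eigenvalue equation gives $B_{kk}\phi_k\ge|B_{jk}|\phi_j$, so $\phi_k\ge\phi_j/L$. If $n>\Delta+1$, every bus has a two-hop neighbor. Hence
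$$\phi^\top H_2\phi\ge\frac1{L^2x_{\max}^2}\ge\frac{\sigma_{\max}^2}{4L^4}.$$
For $n\ge2L^2$ it follows that $h\ge\sigma_{\max}^2/(8L^4)$. Theorem 5(2) now bounds the upper limit by $8L^4\le8L^4\epsilon^{-2}\min\{1,M\}$. ∎

**Remark 3 (Type of failure).** For $M\le\epsilon^2$, exceeding the upper bound destroys almost sure convergence. For larger $M$ we prove only that (11) fails.

## 6. Implementation

### 6.1 Communication with Equalized Delays

The resonance in Theorem 5 uses values of different ages in one sum. With time-stamped messages and a common slot counter, the buses can avoid this. Each bus buffers the multipliers, including its own, and evaluates the sum in (5) as $\sum_kH_{jk}\lambda_k(t-\chi)$. All other local variables remain current.

**Theorem 7.** Let Assumption 1 hold, let the activations be i.i.d. with positive probabilities, and let $\chi$ be constant. The buffered controller converges if (7) is positive definite after replacing $\sigma_{\max}$ by $\hat\sigma=(1+\eta d)\sigma_{\max}$.

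In particular, under the first three conditions of (6), it converges if
$$(1+\eta d)^2<4\kappa\beta\,(1-\eta/2). \tag{17}$$
For uniform activation and $n,\chi\ge7$, (6) implies (17).

*Proof.* Let $\hat c>0$ be the modified slack. Lemma 1(1) uses only (8) and (9), so (10) holds with $\hat c$ and $\hat\sigma$.

Here $J=0$. Put $\hat e(t)=e(t-\chi)$ and $A^2=\langle\hat e,H\hat e\rangle_T$. Then $y=H\hat e$ and $\|y\|_T\le\sigma_{\max}A$. Lemma 2 gives $\|e-\hat e+v\|_T\le(1+\eta d)\|v\|_T$. Therefore (10) becomes
$$\hat cR^2+\big(A-\tfrac12\hat\sigma\|v\|_T\big)^2\le C .$$
So $R$, $A$, $\|y\|_T$ and $\|e\|_T$ are bounded. The proof of Theorem 3 does not use $\tau_{jj}=0$, and it gives convergence.

Condition (17) suffices because $\Gamma\succeq\kappa I$ and $\vartheta,\sigma_{\max}^2\le1/\beta$.

For the last claim, put $k=4\kappa\beta>2$ and $x=\eta\chi/\sqrt n$. The last condition of (6) reads $1+kx<k(1-\eta/2)$, and it implies $x<1-1/k$. For $n,\chi\ge7$ we have $\eta d\le0.8x$. Thus
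$$(1+\eta d)^2\le1+x\big(1.6+0.64(1-1/k)\big)\le1+kx. \qquad∎$$

As $\eta\to0$ under uniform activation, (17) allows $\eta\chi$ up to $(\sqrt k-1)\,n$. Condition (6) allows only $(1-1/k)\sqrt n$.

### 6.2 Online Implementation

Wang et al. suggest recovering $\varpi_j$ from voltage measurements, but their convergence theorem assumes it is known. Following (2), we replace it in (5) by
$$\hat\varpi_j(t)=\sum_kB_{jk}\big(V_k(z(t-\tau'_{jk}(t)))-V_k^o\big)-a^\top z_j(t).$$
The measurement delays $\tau'_{jk}$ obey the same assumptions as the message delays.

**Theorem 8.** Suppose the voltages follow (2) with constant $\varpi$, and $\eta\le1$. Then Theorem 4 holds for this feedback controller with
$$\mu=\eta d\,\big(\gamma\sigma_{\max}^2+\theta\sigma_{\max}/\sigma_{\min}\big).$$

*Proof.* Add $\hat\varpi_j-\varpi_j$ to $y_j$, so that (9) remains valid. By (2),
$$|\hat\varpi_j-\varpi_j|\le\eta\|a\|\sum_i\big(|B|B^{-1}\big)_{ji}N_i^u(t).$$
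Lemma 2 gives
$$\|\hat\varpi-\varpi\|_T\le\eta d\,\frac{\sigma_{\max}}{\sigma_{\min}}\,\frac{\theta R}{\sqrt\gamma}.$$
Hence (12) holds with the new $\mu$. The rest of the proof of Theorem 4 is unchanged. ∎

## 7. Case Studies

Both examples are analytical. They use uniform activation, $\vartheta=1$ and $\gamma=1/(2\sigma_{\max}^2)$, with $\alpha\le\gamma$, $K\le1$ and $\sigma_{\max}\ge2$. The first three conditions of (6) then hold with $\beta=\sigma_{\max}^{-2}$ and $\kappa=\sigma_{\max}^2$. The last one reads
$$\eta\,(1+2\chi/\sqrt n)<3/2. \tag{18}$$

### 7.1 Feeder with Two Controlled Buses

Take the path $0$–$1$–$2$ with $x_{12}=1$ and $x_{01}=x\ge2$. Then
$$4\le\sigma_{\max}^2\le7,\qquad\sigma_{\min}\le\frac1{2x},\qquad\min_jH_{jj}=2 .$$
Choose $\alpha=\sigma_{\min}^2$, which gives $K=1$ in Theorem 5(1). Then $M=\sigma$, and this tends to zero as $x\to\infty$.

The step $\eta=1/(2\chi)$ satisfies (18), and $\eta\gamma\sigma_{\max}^2\chi/n=1/8$. Fix $x$ large and apply Theorem 5(1) with $\Lambda=4$. For all large $\chi$, suitable delays bounded by $\chi$ almost surely prevent convergence to the optimum from any nonzero initial state.

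Each multiplier has only one remote reader here, so the delays can be indexed by the sender alone, as in Wang et al. This is a counterexample to their Theorem 4.

### 7.2 Uniform Feeder

Take a path of $n$ lines, each of reactance $n^{-b}$, where $1\le b\le2$. Let $\alpha=\gamma$. The eigenvalues of $B$ are
$$4n^b\sin^2\frac{(2i-1)\pi}{4n+2},\qquad i=1,\dots,n .$$
Hence $\sigma$ has order $n^{-2}$, and $M=\max\{\sigma,\sigma_{\min}^2\}$ has order $n^{2b-4}$. Also $L=2$, and $c_0\ge1/2$ for large $n$.

By Corollary 6, $\eta\chi^*(\eta)$ has order $n^{2b-3}$ as $\eta\to0$. Condition (18) predicts order $\sqrt n$ for every $b$.

| Line reactance | Order of $\eta\chi$ in (18) | Order of $\eta\chi^*$ for ASDVC | Order guaranteed with buffering |
|---|---|---|---|
| $n^{-2}$ | $\sqrt n$ | $n$ | $n$ |
| $n^{-7/4}$ | $\sqrt n$ | $\sqrt n$ | $n$ |
| $n^{-1}$ | $\sqrt n$ | $1/n$ | $n$ |

The earlier condition is thus conservative by a factor of order $\sqrt n$ on the stiffest of these feeders. On the weakest it exceeds the true margin by a factor of order $n^{3/2}$.

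## 8. Conclusion

We have proved convergence of ASDVC, with square-summable voltage errors, under an explicit condition that allows unequal clocks, link-dependent delays and delayed measurements. For uniform activation and small relaxation steps, the condition gives the correct order of the worst-case delay margin on large single feeders with bounded degrees, comparable reactances and fixed slack. Under i.i.d. activation, equalizing the ages of the multipliers makes the guaranteed margin independent of $\sigma_{\min}$.

All results concern the linearized, balanced and homogeneous model with constant loads. Heterogeneous or unbalanced networks, and the exact constants in the margin, are not treated here.
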